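# Counting Lyapunov-triggered Events in a Class of Planar Loops with a Polynomial Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered algorithm of Proskurnikov and Mazo retains a fraction $\sigma$ of the decay rate certified by a control Lyapunov function (CLF). Its positive dwell time means that the number of events $N(t)$ grows at most linearly. We ask how fast $N(t)$ actually grows when the rate is polynomial. We consider smooth planar loops with one zero and one negative closed-loop eigenvalue, a zero open-loop Jacobian at the origin, and a non-conservative rate exponent. Their events are governed by a rotation of the circle through an explicit angle. Unless the loop is a gradient system to leading order, $N(t)=o(t)$ on every solution, for all but countably many $\sigma$. Exact orders are found for symmetric loops with an integrator plant and a quartic minimum of the CLF. In the non-gradient case and for almost every $\sigma$, the growth exponent is $1/2$ on each solution that does not reach the origin. At rational angles, an open set of solutions has $N(t)\asymp t^{1-\beta}$ or $N(t)\asymp\log t$, according as an explicit number $\beta$ is below or above one.

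## I. Introduction

Event-triggered control aims to update the input only when the state of the plant calls for it [2]. A direct way to decide this is to monitor the derivative of a Lyapunov function [3]. Proskurnikov and Mazo [1] proved, under a non-degeneracy condition, that such a rule keeps any fraction $\sigma<1$ of a known convergence rate and has a positive dwell time. Their theorem covers polynomial as well as exponential rates. It bounds the number of events by a linear function of time, whose slope blows up as $\sigma\to1$.

A dwell time does not show whether anything is saved in comparison with periodic sampling. The actual inter-event times have been studied mostly for linear loops, where scale invariance reduces the problem to a map of directions. Planar linear loops are treated in [4] and, by means of rotation numbers, in [5]. Average inter-event times are computed in [6]. For homogeneous loops of positive degree, inter-event times grow near the origin by a scaling law [7], since all motions slow down together.

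The simplest loops with polynomial convergence in which a fast mode survives belong to neither class. The fast mode limits the admissible sampling period, whereas the slow mode determines the rate. Can the algorithm of [1] nevertheless fire less and less often? We show that it can, for a class of planar loops specified in Section II, and that the number of events depends on the arithmetic of an angle determined by $\sigma$. For steepest descent on $z^4/4+y^2/2$, demanding *faster* decay saves events: on an explicit set of initial states, their number drops from a power of $t$ to $\log t$ as $\sigma$ passes $(\sqrt{13}-1)/6$. We know of no earlier laws of this kind for a Lyapunov trigger.

Related mechanisms are known in optimization. Exact line search approaches a two-step zigzag [8]. Gradient methods are accelerated by reciprocal step sizes with an arcsine distribution, generated by an irrational rotation [9] or at random [10]. Interlacing short and long steps along a ravine gives nearly linear convergence at quartic minima [11]. In [9]–[11] the pattern of steps is supplied by the designer. Here it is produced by an unmodified trigger that has no schedule.

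Section II describes the class of loops and the problem. Section III contains the main results, and Section IV applies them to examples. Section V concludes. Technical lemmas are proved in the Appendices.

## II. Preliminaries and Problem Setup

We write $\|\phi\|$ for the distance from $\phi$ to $\pi\mathbb Z$, and $A\asymp B$ if $A/B$ lies between positive constants. Constants $c,C>0$ may depend on the loop and on $\sigma$. In statements about $N(t)$ they may also depend on the solution.

### A. CLF-based event-triggered control

Consider a plant $\dot x=F(x,u)$ with a feedback $\mathfrak U$, and let $\bar F(x)=F(x,\mathfrak U(x))$. Let $V$ be positive definite and satisfy
$$\nabla V^\top\bar F\le-\gamma(V)\tag{1}$$
on a compact sublevel set containing the initial state. Given $\sigma\in(0,1)$, the algorithm of [1] starts at $t_0=0$ and holds the input $\mathfrak U(x_n)$, where $x_n=x(t_n)$, until
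$$t_{n+1}=\inf\{t>t_n:\ \dot V=-\sigma\gamma(V)\}.\tag{2}$$
It stops if $x_n=0$. On the same set we impose the non-degeneracy condition [1, Assumption 4]:
$$|\bar F|\le C|\nabla V|,\qquad \nabla V^\top\bar F\le-c|\nabla V||\bar F|.\tag{3}$$
For smooth data and non-decreasing $\gamma$, the *holds* $\tau_n=t_{n+1}-t_n$ are then bounded away from zero, and $\dot V\le-\sigma\gamma(V)$ for all time. This is [1, Theorem 1], whose proof uses only that sublevel set.

### B. Loops with a fast and a slow mode

**Assumption 1.** In addition to (1) and (3):

1. $x\in\mathbb R^2$, the maps $F,\mathfrak U,V$ are $C^\infty$, and $\mathfrak U(0)=0$, $F(0,0)=0$, $F_x(0,0)=0$;
2. the eigenvalues of $\bar F'(0)$ are $0$ and $-\lambda<0$;
3. $\gamma(v)=\varkappa v^a$ with $1<a<2$, and $\limsup_{x\to0}\gamma(V)/|\nabla V|^2>0$.

The last condition says that the exponent $a$ is not conservative. Under periodic sampling with period $T$, the linearized loop has the multiplier $1-\lambda T$. Periods above $2/\lambda$ are therefore destabilizing.

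**Lemma 1.** Under Assumption 1, $a=2-2/p$ for an even integer $p\ge4$. Put $r=V^{1/p}$. In suitable linear coordinates $x=(z,y)$, one has $|x|=O(r)$ and
$$\begin{gathered}
V''=\operatorname{diag}(0,1)+O(r),\qquad \gamma(V)=gV_z^2+O(r|\nabla V|^2),\\
\bar F=-\begin{pmatrix}\mu&0\\ \nu&\lambda\end{pmatrix}\nabla V+O(r|\nabla V|)
\end{gathered}\tag{4}$$
near the origin, where $0<g\le\mu-\nu^2/(4\lambda)$.

*Proof.* Choose coordinates with $\bar F=(0,-\lambda y)+O(|x|^2)$. At the points $(z,\pm z^{3/2})$, $z\downarrow0$, the field $\bar F$ has opposite limiting directions. If the first column of $V''(0)$ were nonzero, $\nabla V$ would have one limiting direction at both, contrary to (3). Also $V''(0)\ne0$ by (3). After scaling $y$, we get $V''(0)=\operatorname{diag}(0,1)$.

The equation $V_y=0$ defines a curve $y=\psi(z)=O(z^2)$, the *ravine*. Let $f(z)=V(z,\psi(z))$ and $w=y-\psi(z)$. Then
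$$V=f(z)+\tfrac12w^2(1+R(x)),\qquad R\in C^\infty,\quad R(0)=0,\tag{5}$$
so that $\nabla V=(f',w)+O(|x||w|)$.

On the ravine, (1) and (3) give $f^a\le Cf'^2$, that is, $|(f^{1-a/2})'|\ge c$ for $z\ne0$. Hence $f$ vanishes to a finite order $p$, which is even and at least four, and $ap\ge2p-2$. Strict inequality would imply $\gamma(V)=o(|\nabla V|^2)$. Thus $a=2-2/p$ and $\gamma(f)=gf'^2(1+O(z))$ with $g>0$. Moreover, $\gamma(V)-\gamma(f)=O(r^{p-2}w^2)$.

On the ravine $\bar F$ is smooth and $O(f')$, so it equals $-f'((\mu,\nu)+O(z))$. Since $\partial_y\bar F=(0,-\lambda)+O(|x|)$, (4) follows. Finally, (1) along the curves $w=\eta f'(z)$ yields $\mu+\nu\eta+\lambda\eta^2\ge g$ for every $\eta$. ∎

Lemma 1 allows us to define
$$b=\frac{\nu}{\sqrt{\lambda\mu}},\qquad s=\frac{\sigma g}{\mu},\qquad D=1-s,\qquad \theta=\arccos\frac{b}{2\sqrt D}\in(0,\pi).\tag{6}$$
If $b=0$, the matrix in (4) is symmetric, the loop is a gradient system to leading order, and $\theta=\pi/2$. Otherwise $d\theta/d\sigma\ne0$.

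In the proofs we rescale $t$ and $z$ so that $\lambda=\mu=1$, $\nu=b$ and $\sigma g=s$. Writing $r_n=r(x_n)$, the guaranteed convergence rate becomes
$$r_n\le Ct_n^{-1/(p-2)}.\tag{7}$$

### C. Rotations of the circle

We use the following facts on continued fractions [12]. If $\theta/\pi$ is irrational, there are infinitely many reduced fractions with $|\theta/\pi-j/k|<k^{-2}$. We call such $k$ *denominators*. For any $\phi$, the points $\phi+i\theta$, $0\le i<k$, lie modulo $\pi$ within $\pi/k$ of distinct nodes of a grid with step $\pi/k$. Hence one of them is within $2\pi/k$ of zero. The sum of $1/\|\phi+i\theta\|$ over those farther away is $O(k\log k)$.

We call $\theta$ *Diophantine* if
$$\inf_{i\ge1}\ i^{1+\alpha}\|i\theta\|>0\qquad\text{for every }\alpha>0.\tag{8}$$
Almost every angle is Diophantine. For such an angle and any $\alpha>0$, the interval $[K,K^{1+\alpha}]$ contains a denominator once $K$ is large.

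### D. Problem setup

**Problem.** Under Assumption 1, find the order of growth of $N(t)=\#\{n:t_n\le t\}$ and its dependence on $\sigma$.

## III. The Number of Events

### A. The phase of an event

In the normalized coordinates, define the *phase* $\phi_n\in\mathbb R/\pi\mathbb Z$ of a state $x_n\neq0$ by
$$\bar F(x_n)\ \parallel\ \big(\sin(\phi_n-\theta),\ \sqrt D\sin\phi_n\big).\tag{9}$$
This is a smooth coordinate on the set of unoriented directions. Phase $0$ is the slow direction, and phase $\theta$ is the fast one. The next two lemmas are proved in Appendix A.

**Lemma 2.** There are $c,C$ with the following property whenever $L\ge1$ and $L^3r_n\le c$. If $\tau_n>L$, then $L\sin^2\phi_n\le2$. If $\tau_n\le L$ and $x_{n+1}\ne0$, then
$$|\tau_n\sin^2\phi_n-\sin^2\theta|\le CL^3r_n,\qquad \|\phi_{n+1}-\phi_n-\theta\|\le CL^2r_n.\tag{10}$$

**Lemma 3.** If $F$ does not depend on $x$ and $x_{n+1}\ne0$, then $\|\phi_{n+1}-\theta\|\le C(\|\phi_n\|+\sqrt{r_n})$.

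**Theorem 1.** Let Assumption 1 hold, and consider any solution with infinitely many events.

1. As $n\to\infty$,
$$\frac1{\tau_n}=\lambda\,\frac{\sin^2\phi_n}{\sin^2\theta}+o(1).\tag{11}$$
2. If $\theta/\pi$ is irrational, then $N(t)=o(t)$. If $\theta$ is Diophantine, then $N(t)=O(t^{1-1/(6p)})$.
3. If $\theta/\pi$ is irrational and $F$ does not depend on $x$, then for each $T\ge\lambda^{-1}\sin^2\theta$ the limiting fraction of holds longer than $T$ is
$$\frac2\pi\arcsin\frac{\sin\theta}{\sqrt{\lambda T}}.$$

In particular, if $b\ne0$, then for all but countably many $\sigma$ every solution has $N(t)=o(t)$.

*Proof.* For statement 1, apply Lemma 2 with a fixed $L$ and let $n\to\infty$. If $\tau_n\le L$, the first inequality in (10) bounds $\tau_n$ from below and gives (11). Otherwise both $1/\tau_n$ and $\sin^2\phi_n$ are $O(1/L)$. Now let $L\to\infty$.

For statement 2, take a large denominator $k$ and put $L=c_0k^2$, where $9\pi^2c_0<\frac12\sin^2\theta$. Suppose that $r_n\le c_1k^{-6}$, with $c_1$ small, for all events after time $T$. Then among any $k$ consecutive holds after $T$, one exceeds $L$. Otherwise their phases would stay within $CkL^2c_1k^{-6}\le\pi/k$ of an exact rotation. One phase would then be within $3\pi/k$ of zero, contradicting the first inequality in (10). Consequently,
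$$N(2T)-N(T)\le k+CT/k.\tag{12}$$
For fixed $k$ this gives $\limsup N(t)/t\le C/k$, and $k$ is arbitrarily large. In the Diophantine case, (7) allows us to choose $k$ between $T^{1/(6p)}$ and $cT^{1/(6(p-2))}$. It remains to sum (12) over dyadic $T$.

For statement 3, use Lemma 2 for phases away from zero and Lemma 3 for phases near zero. Together they give $\phi_{n+1}-\phi_n\to\theta$. Hence, for every integer $m\ne0$,
$$(e^{2\mathrm im\theta}-1)\sum_{n<K}e^{2\mathrm im\phi_n}=o(K).$$
By Weyl's criterion the phases are equidistributed, and (11) finishes the proof. ∎

**Remark 1.** When $\sin\theta$ is small, (10) describes runs of short holds separated by long ones. Similar "packs" of events were observed in [1, Section IV-A]. That example is three-dimensional and is not covered here.

**Remark 2.** The condition $b\ne0$ can be arranged by design. Since $\bar F'(0)=F_u(0,0)\mathfrak U'(0)$, some $u_*$ satisfies $F_u(0,0)u_*=(0,1)^\top$. Adding a small multiple of $z^{p-1}u_*$ to the feedback changes $\nu$ and preserves $\lambda,\mu$. By (4), conditions (1) and (3) persist near the origin after an arbitrarily small reduction of $\varkappa$.

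### B. The square-root law

To find exact orders, we need to follow the phase through the longest holds. We do this for a narrower class.

**Assumption 2.** $F$ does not depend on $x$, $V$ is even, $\bar F$ is odd, and $p=4$.

The main case is the integrator $\dot x=u$ with an odd feedback. After a further scaling of $x$ and $V$, which preserves (6), we have $f=z^4/4+O(z^6)$ and $\sigma\gamma(v)=s(4v)^{3/2}$. Put $\varepsilon_n=\sqrt{4V(x_n)}$. This sequence decreases, and $\varepsilon_n\le C/t_n$ by (7). The following lemma is proved in Appendix B.

**Lemma 4.** Under Assumptions 1 and 2, if $x_n$ is sufficiently small and $x_{n+1}\ne0$, then
$$\tau_n\asymp\frac1{\|\phi_n\|^2+\varepsilon_n},\qquad \|\phi_{n+1}-\phi_n-\theta\|\le C\varepsilon_n\sqrt{\tau_n}.\tag{13}$$

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\theta$ be Diophantine, as it is for almost every $\sigma$ when $b\ne0$. Then every solution that does not reach the origin in finite time satisfies
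$$\limsup_{t\to\infty}\frac{\log N(t)}{\log t}=\frac12 .$$

*Proof.* The velocity on each hold is constant and nonzero, so there are infinitely many events. Discarding finitely many, we may assume that (13) always holds. In particular, the phase error at step $n$ is at most $C\varepsilon_n/\|\phi_n\|$. Fix a small $\alpha>0$.

*Upper bound.* For large $T$, take a denominator $k\in[T^{1/2-2\alpha},T^{1/2-\alpha}]$. Start from any event $t_n\ge T$, and let $i_*<k$ be the first index $i\geq 0$ with $\|\phi_n+i\theta\|\le2\pi/k$.

By induction, $\phi_{n+i}$ is within $\pi/k$ of $\phi_n+i\theta$ for all $i\le i_*$. Indeed, at the preceding steps this bound gives $\|\phi_{n+i}\|\ge\frac12\|\phi_n+i\theta\|$. The accumulated error is therefore at most $CT^{-1}k\log k=o(1/k)$.

Thus $\|\phi_{n+i_*}\|\le3\pi/k$, and $\tau_{n+i_*}\ge ck^2$ by (13). Inequality (12) follows, and $N(t)=O(t^{1/2+2\alpha})$.

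*Lower bound.* We first claim that for large $B$, a hold of length at least $B$ is followed by $K(B)=\lfloor B^{1/2-\alpha}\rfloor$ holds of total length less than $B$.

If $\tau_n\ge B$, then (13) gives $\varepsilon_n\le C/B$ and $\|\phi_{n+1}-\theta\|\le CB^{-1/2}$. By (8), the points $i\theta$, $0\le i\le K(B)$, are separated modulo $\pi$ by at least $d=B^{(\alpha-1)/2}$. The same induction as above bounds the distance from $\phi_{n+i}$ to $i\theta$ by
$$CB^{-1/2}+CB^{-1}d^{-1}\log B=o(d).$$
The next $K(B)$ holds therefore last at most $C\sum_{i=1}^{K(B)}\|i\theta\|^{-2}\le Cd^{-2}<B$ in total. This proves the claim.

By the upper bound, the holds are unbounded. Take an arbitrarily long record hold $A=\tau_n=\max_{i\le n}\tau_i$. By the claim, at most $1+n/K(B)$ of the holds up to this one have length at least $B$. Summing over dyadic $B\le A$ gives
$$t_{n+1}\le C(A+nA^{1/2+\alpha}).$$
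For $n'=n+1+K(A)$, it follows that $t_{n'}\le t_{n+1}+A\le C(n')^{1/(1/2-\alpha)}$. Hence $N(t_{n'})\ge c\,t_{n'}^{1/2-\alpha}$. ∎

### C. Resonant angles

Now let $\theta/\pi=j/k$ in lowest terms. If $b\ne0$, this happens for a dense set of $\sigma$. If $b=0$, it happens for every $\sigma$. Put
$$\beta=\frac{3s^2}{1-s}.$$

For an event at $(z,y)$ with a small phase, let $\zeta$ be the slope of $\bar F$, and let $\xi=\zeta^2/z^2$. The next $k$ holds form a *cycle*. Hats denote values at the end of the cycle. The following lemma is also proved in Appendix B.

**Lemma 5.** Let Assumptions 1 and 2 hold, with $\theta/\pi=j/k$ and $\beta\ne1$. There are $\zeta_*,\xi_+,C_0>0$ and, for each sufficiently small $\xi_->0$, a constant $C_1$ and a sublevel set of $V$ with the following properties. A cycle starting in this set with $|\zeta|<\zeta_*$ either reaches the origin, or has duration $\asymp(z^2+\zeta^2)^{-1}$ and ends with $|\hat\zeta|<\zeta_*$. Moreover:

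1. If $\xi\ge\xi_-$, the origin is not reached, $\hat\xi\ge\xi_-$, and $|\hat z|\ge|z|/C_1$.
2. If $\xi_-\le\xi\le\xi_+$, then $\hat\xi\le C_1$. If also $\beta<1$, then $\hat\xi\ge\xi+1/C_1$.
3. If $\xi\ge\xi_+$, then
$$\hat\zeta=\zeta\Big(1-\frac{\beta D+e_1}{\xi}\Big),\qquad \hat\xi=\xi+2D(1-\beta)+e_2,\tag{14}$$
where $|e_i|\le C_0(|\zeta|+1/\xi)\le\frac D2\min\{\beta,|1-\beta|\}$.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $\theta/\pi$ rational and $\beta\ne1$. There is an open set of initial states, containing all sufficiently small states with $|y|>z^2$, on which
$$N(t)=O(t^{1-\beta})\quad\text{if }\beta<1,\qquad N(t)=O(\log t)\quad\text{if }\beta>1.$$
On a nonempty open subset accumulating at the origin, $O$ can be replaced by $\asymp$.

*Proof.* Take the small states with $|\zeta|<\zeta_*$ or $|y|>z^2$. In the latter case $\phi_0=\theta+o(1)$ as $x_0\to0$, so Lemma 2 gives $|\zeta|<\zeta_*$ after $k-1$ holds. Unless the solution reaches the origin, it then consists of cycles, which we number by $m$.

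Suppose that $\xi_m$ is bounded. A cycle starting at $t_n$ then lasts at least $c/z^2\ge c't_n$. The starting times grow geometrically, and $N(t)=O(\log t)$. This settles the case where $\xi_m<\xi_-$ for all $m$.

In the remaining case, $\xi_m\ge\xi_-$ from some cycle on. We show that the stated orders are then exact. This case includes the open set of small states with $|\zeta|<\zeta_*$ and $\xi>\xi_-$.

If $\beta>1$, then $\xi_{m+1}\le\max\{\xi_m,C_1\}$, so $N(t)=O(\log t)$. Also $|z_m|\ge cC_1^{-m}$, so the durations grow at most geometrically. Thus $N(t)\asymp\log t$.

If $\beta<1$, then $\xi_m$ eventually exceeds $\xi_+$. By (14), $\xi_m\asymp m$, and then $\zeta_m=O(m^{-c})$ for some $c\in(0,1)$. Substituting these bounds back into (14) gives
$$\xi_m=2D(1-\beta)m+O(m^{1-c}),\qquad \log\Big|\frac{\zeta_{m+1}}{\zeta_m}\Big|=-\frac{\beta}{2(1-\beta)m}+O(m^{-1-c}).$$
Cycle $m$ therefore has duration $\asymp\zeta_m^{-2}\asymp m^{\beta/(1-\beta)}$. The first $m$ cycles last $\asymp m^{1/(1-\beta)}$, which means that $N(t)\asymp t^{1-\beta}$. ∎

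## IV. Examples

### A. Steepest descent

Consider, near the origin, the loop
$$\dot x=u,\qquad V=\frac{z^4}4+\frac{y^2}2,\qquad \mathfrak U=-(z^3,\ y+bz^3),\qquad\gamma(v)=g(4v)^{3/2}.\tag{15}$$
By (4), Assumptions 1 and 2 hold if $0<g<1-b^2/4$. They also hold for $b=0$, $g=1$, because $(4V)^{3/2}\le z^6+3y^2\sqrt{4V}$.

**Corollary 1.** In (15), let $b=0$, $g=1$ and $\sigma\neq\sigma_*=(\sqrt{13}-1)/6\approx0.434$. Every sufficiently small initial state with $|y|>z^2>0$ gives
$$N(t)\asymp t^{\,1-3\sigma^2/(1-\sigma)}\quad\text{if }\sigma<\sigma_*,\qquad N(t)\asymp\log t\quad\text{if }\sigma>\sigma_*.$$

*Proof.* Here $k=2$, $s=\sigma$ and $\zeta=y/z^3$. By the proof of Theorem 3, it suffices to find a cycle with $\xi\ge\xi_-$.

A hold of length $\tau$ multiplies $z$ by $\rho=1-\tau z^2$ and $y$ by $1-\tau$. When $z_nz_{n+1}\ne0$, condition (2) reads
$$1+\zeta_n\zeta_{n+1}=\sigma\rho^3(1+2z_{n+1}^2\zeta_{n+1}^2)^{3/2}.$$
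On the initial hold, and on the second hold of each cycle, $\tau$ is bounded and the new slope is small. There $\zeta_n\zeta_{n+1}=-D+o(1)$ uniformly. In particular, the first cycle has $\xi>0$.

If $0<\xi<\xi_-$, the first hold of the cycle has $\tau\asymp z^{-2}$, and $\dot V\le0$ gives $\rho^3\ge(\tau-1)\zeta^2\asymp\xi$. The intermediate slope is $(1-\tau)\zeta/\rho^3$. Hence $\hat\xi\asymp\rho^4/\xi\ge c\,\xi^{1/3}$. For small $\xi_-$, the value of $\xi$ thus at least doubles on each cycle until it reaches $\xi_-$. ∎

### B. Dependence on the arithmetic of the angle

Take $b=1$ and $g=0.7$ in (15), so that $s=0.7\sigma$.

| $s$ | $\theta$ | Growth of $N(t)$ | Initial states near the origin |
|---|---|---|---|
| $(5-\sqrt5)/10$ | $3\pi/10$ | $t^{0.683\ldots}$ | an open set |
| $1/2$ | $\pi/4$ | $\log t$ | an open set |
| almost every $s\in(0,0.7)$ | Diophantine | upper exponent $1/2$ | almost all |

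The first two rows follow from Theorem 3. The last follows from Theorem 2, once we show that almost no solution reaches the origin.

The event map $x_n\mapsto x_{n+1}$ is semialgebraic. Put $q=y+bz^3$. A preimage $(z,y)$ of $x'=(z',y')\ne0$ satisfies
$$z'^3z^3+y'q=c',\qquad (z-z')q=(y-y')z^3,\qquad c'=\sigma\gamma(V(x'))>0.$$
If $y'\ne0$, eliminating $q$ and $y$ leaves a polynomial in $z$ with linear coefficient $c'/y'\ne0$. If $y'=0$, then $z\neq0$ and $\tau$ are determined, and $(1-\tau)y=\tau bz^3\ne0$ determines $y$. Every nonzero state thus has finitely many preimages.

The preimages of the origin lie on the curve $zq=yz^3$. Semialgebraic maps with finite fibres preserve dimension [13]. Hence the states that ever reach the origin form a countable union of sets of dimension at most one.

### C. A single-input plant

For $\dot z=zy$, $\dot y=u$, take
$$V=\frac{z^4}4+\frac{(y+z^2)^2}2,\qquad \mathfrak U=-(y+z^2)-bz^3,$$
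with $\gamma$ as in (15) and $0<g<1-b^2/4$. Assumption 1 holds near the origin, with $\lambda=\mu=1$ and $\nu=b$. Periodic sampling is unstable for periods above $2$. For $b\neq0$ and all but countably many $\sigma$, Theorem 1 gives $N(t)/t\to0$ on every solution starting near the origin.

## V. Conclusion

For the planar loops of Assumption 1, the algorithm of [1] advances a phase by an asymptotically constant angle on each hold of bounded length. An irrational angle forces holds so long that the event frequency tends to zero. Under Assumption 2, Diophantine angles give the exponent $1/2$. Rational angles give a power or a logarithm on open sets of initial states.

The results are asymptotic and assume exact measurements. We have not treated the borderline $\beta=1$, exact exponents without Assumption 2, plants with $F_x(0,0)\ne0$, or higher dimensions.

## Appendix A. Proofs of Lemmas 2 and 3

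Measure time from $t_n$. Let $G=(G_1,G_2)=\nabla V(x_n)$, $G(t)=\nabla V(x(t))$, $G^+=\nabla V(x_{n+1})$, and $q=bG_1+G_2$. By (4), $\bar F(x_n)=-(G_1,q)+O(r_n|G|)$.

### A. Proof of Lemma 2

For $t\le\min\{L,\tau_n\}$ we have $r(x(t))\le r_n$ and $\ddot x=F_x\dot x$, where $F_x=O(r_n)$. Therefore
$$\dot x=-(G_1,q)+O(Lr_n|G|),\qquad G(t)=(G_1,\ G_2-tq)+O(L^2r_n|G|).$$
In particular, $|G(t)|=O(L|G|)$, and (4) gives
$$\sigma\gamma(V)=sG_1G_1(t)+O(L^2r_n|G||G(t)|).$$
The triggering function $h=\dot V+\sigma\gamma(V)$ thus satisfies
$$\begin{aligned}
h&=-G(t)^\top(DG_1,q)+O(L^2r_n|G||G(t)|)\\
&=-Q+tq^2+O(L^3r_n|G|^2),
\end{aligned}\tag{16}$$
where $Q=DG_1^2-bG_1q+q^2$. Since $b^2<4D$, we have $Q\asymp|G|^2$.

Let $(G_1,q)$ have phase $\phi$, so that $\phi=\phi_n+O(r_n)$. Using $b=2\sqrt D\cos\theta$ in (9), one checks that
$$\frac{q^2}{Q}=\frac{\sin^2\phi}{\sin^2\theta},\qquad (q,\ bq-DG_1)\ \text{ has phase }\ \phi+\theta.\tag{17}$$
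Both assertions about the length of the hold follow from the second line of (16), since $h<0$ before the event and $h=0$ at the event.

At the event, the first line of (16) shows that the direction of $G^+$ is within $O(L^2r_n)$ of that of $(q,-DG_1)$, however small $G^+\ne0$ may be. By (4), the direction of $\bar F(x_{n+1})$ is within $O(L^2r_n)$ of that of $(q,bq-DG_1)$. Now (17) completes the proof. ∎

### B. Proof of Lemma 3

We may assume that $\Delta=\|\phi_n\|+\sqrt{r_n}$ is small. Then $|G|\asymp|G_1|$, and the velocity throughout the hold is $-G_1((1,0)+O(\Delta))$. Since $V$ decreases,
$$|\bar F(x_n)^\top G^+|=\sigma\gamma(V(x_{n+1}))\le\sqrt{\sigma\gamma(V(x_n))}\,\sqrt{\sigma\gamma(V(x_{n+1}))}.$$
Divide by $|G_1|$ and apply (4) to obtain $|G_1^+|\le s|G_1^+|+O(\Delta|G^+|)$. As $s<1$, this gives $G_1^+=O(\Delta|G^+|)$. Hence $\bar F(x_{n+1})$ is within angle $O(\Delta)$ of the vertical direction, whose phase is $\theta$. ∎

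## Appendix B. Proofs of Lemmas 4 and 5

Under Assumption 2, $\psi$ is odd, whereas $f$, $R$, $V''$ and $\partial_y\bar F$ are even. Thus $\psi=O(z^3)$. With $\varepsilon=\sqrt{4V}\ge c|x|^2$, the proof of Lemma 1 now gives
$$\begin{gathered}
\nabla V=(z^3,w)+O(\varepsilon|\nabla V|),\qquad \bar F=-(z^3,\ bz^3+w)+O(\varepsilon|\nabla V|),\\
4V=(z^4+2w^2)(1+O(\varepsilon)).
\end{gathered}\tag{18}$$
All remainders in (4) hold with $\varepsilon$ in place of $r$. Consequently, Lemmas 2 and 3 hold with $\varepsilon_n$ in place of $r_n$.

### A. Proof of Lemma 4

Lemma 2 covers phases bounded away from zero. Suppose therefore that $x_n=(z,y)$ has a small slope $\zeta$, so that $|\zeta|\asymp\|\phi_n\|$. By (18), $y=O(z^3)$ and $\varepsilon_n=z^2(1+O(z^2))$.

During the hold the state moves along the line
$$x(t)=(\rho z,\ y-\ell z\zeta),\qquad \rho=1-\ell,\qquad \ell=tz^2(1+O(z^2)).$$
Put $\omega=w(x(t))/z^3$. Then $\omega=-\ell\zeta/z^2+O(1)$. Since $V$ decreases, $\ell\le3$ and $z^2\omega^2=O(1)$ until the event, which must therefore occur. From now on, $\ell,\rho,\omega$ denote their values at the event.

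Substituting (18) into (2) and dividing by $z^6$, we get
$$\rho^3+\zeta\omega=s(\rho^4+2z^2\omega^2)^{3/2}+O\big(z^2(1+|\omega|)\big).\tag{19}$$
Here $\zeta\omega=-\ell\xi+O(|\zeta|)$ and $z^2\omega^2=\ell^2\xi+O(|\zeta|+z^2)$. Hence
$$\ell\xi=\rho^3-s(\rho^4+2\ell^2\xi)^{3/2}+O(|\zeta|+|z|).\tag{20}$$
The right-hand side is bounded, so $\ell\xi=O(1)$. It follows that $\ell\xi=D+O(\ell+|\zeta|+|z|)$. Thus $\ell\asymp1/(1+\xi)$, which is the first estimate in (13).

Put $\tilde\zeta=-D\rho^3/\omega$, and let $\phi(\tilde\zeta)$ be the phase of the direction with this slope. By (18), the new velocity is within angle $O(z^2)$ of the direction $(\rho^3,b\rho^3+\omega)$. By (17),
$$\phi_{n+1}=\theta+\phi(\tilde\zeta)+O(z^2).\tag{21}$$

Suppose that $\xi$ exceeds a large constant, and put $\delta=|\zeta|+1/\xi$. Then
$$\ell=\frac{D+O(\delta)}\xi,\qquad z^2\omega^2=\frac{D^2+O(\delta)}\xi,\qquad z^2(1+|\omega|)=O(\delta/\xi).$$
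Dividing (19) by $\rho^3$ and expanding, we obtain
$$\frac{\zeta\omega}{\rho^3}=-D+3s(z^2\omega^2-\ell)+O(\delta/\xi)=-D\Big(1+\frac{3s^2+O(\delta)}\xi\Big).$$
Since $3s^2=\beta D$,
$$\tilde\zeta=\zeta\Big(1-\frac{\beta D+O(\delta)}\xi\Big),\qquad \rho=1-\frac{D+O(\delta)}\xi.\tag{22}$$
By (21), the phase error is $O(|\zeta|/\xi+z^2)=O(\varepsilon_n\sqrt{\tau_n})$.

If $\xi$ is at most that constant, Lemma 3 bounds the phase error by $O(|z|)$. This is again $O(\varepsilon_n\sqrt{\tau_n})$. ∎

### B. Proof of Lemma 5

By Lemma 3, the phase after the first hold of the cycle is near $\theta$. The other $k-1$ holds have phases near $\theta,\dots,(k-1)\theta$, none of which is zero modulo $\pi$. By Lemma 2, they have bounded lengths and contribute a phase error $O(z^2)$. By (18), they move the first coordinate by $O(|z|^3)$. This proves the duration estimate. Together with (21), it gives
$$\hat\zeta=\tilde\zeta+O(z^2),\qquad \hat z=\rho z+O(z^3).\tag{23}$$

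For large $\xi$, (22) and (23) yield (14). Choose $\zeta_*$ small and $\xi_+$ large, so that the bound on $e_i$ holds and
$$|\hat\zeta|<|\zeta|,\qquad |\hat z|\ge|z|/2,\qquad \hat\xi\ge\xi_+/2\qquad\text{whenever }\xi\ge\xi_+.$$
For $\xi\le\xi_+$, Lemma 3 gives $\hat\zeta=O(|z|)$. In both cases $|\hat\zeta|<\zeta_*$ near the origin.

It remains to consider $\xi\in[\xi_-,\xi_+]$, where $\xi_-\le\xi_+/2$. For sufficiently small $z$, (20) gives
$$\rho^3\ge\frac{\ell\xi}2\ge\frac{c\,\xi}{1+\xi}.$$
Thus $\ell$ and $\rho$ are positive and bounded away from zero. By (23), uniformly on this interval,
$$\hat\xi=\frac{D^2\rho^4}{\ell^2\xi}+o(1)\qquad(z\to0).\tag{24}$$
The main term is bounded above. It is at least $D^2\rho/2\ge c(\xi/(1+\xi))^{1/3}$, with $c$ independent of $\xi_-$. For small $\xi_-$ this exceeds $2\xi_-$. Statement 1 and the first part of statement 2 follow.

Finally, let $\beta<1$. By (24) and compactness, it suffices to prove that $\ell\xi<D\rho^2$ whenever $0<\ell<1$ and (20) holds without its remainder. If instead $\ell\xi\ge D\rho^2$, that equation gives
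$$1\ge\chi(\ell):=\frac D{1-\ell}+s\big((1-\ell)^2+2D\ell\big)^{3/2}.$$
But $\chi$ is convex on $[0,1)$, with $\chi(0)=1$ and $\chi'(0)=D-3s^2=D(1-\beta)>0$. Hence $\chi(\ell)>1$, a contradiction. ∎
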